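# Best Responses in Minimax Optimization without Strong Concavity: The Optimal Hölder Exponent Is Θ(1/κ)

Claude

*Autonomous unpublished manuscript*

## Abstract

When a smooth minimax objective is strongly concave in $y$, the best response $y^*(x)$ is $\kappa$-Lipschitz, where $\kappa$ is the condition number. Under the weaker Polyak–Łojasiewicz (PL) condition the maximizer need not be unique, but the set of maximizers is still $\kappa$-Lipschitz. We ask how regularly one maximizer can be chosen from this set. We prove that (i) gradient flow always selects a best response that is Hölder with exponent $1/(1+\kappa)$, and (ii) there are problems with $x\in\mathbb R^2$ and compact solution sets for which no best response has exponent better than $O(1/\kappa)$. In the worst case, a map that approximates a best response to accuracy $\delta$ needs Lipschitz constant $\delta^{-\Theta(\kappa)}$, whichever method computes it. Infinite differentiability does not improve the exponent in uniform bounds. The proof builds a PL function with condition number $O(n)$ whose optimizers form a fractal curve of dimension $n$.

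## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y).$$
In the nonconvex-strongly-concave (NC-SC) setting, the inner problem has a unique solution $y^*(x)$, which is $\kappa$-Lipschitz. Analyses of gradient descent ascent use this fact to control $\|y_t-y^*(x_t)\|^2$ [Lin et al., 2020; Chen et al., 2021]. It also justifies replacing the inner problem by a fixed map, such as an unrolled solver or a trained network.

Yang et al. [2021] analyze single-loop algorithms in the NC-PL setting, where $f(x,\cdot)$ only satisfies the PL condition. They note that $y^*(x)$ may not be unique, and they track the gap $\max_y f(x_t,y)-f(x_t,y_t)$ instead. Much of the NC-SC structure survives in their setting: the primal function is smooth, and the solution set is $\kappa$-Lipschitz in the Hausdorff distance [Nouiehed et al., 2019]. One might therefore expect that fixing a suitable maximizer for each $x$ would remove the difficulty. This leads to our question: *does an NC-PL problem have a Lipschitz best response, and if not, how regular can a best response be?*

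**Table 1.** Worst-case regularity of the best available response map on the unit ball. Here $c>0$ is an absolute constant, and the last row holds for large $\kappa$ and small $\delta$.

| Setting | Hölder exponent, exact response | Lipschitz constant, accuracy $\delta$ |
|---|---|---|
| NC-SC [Lin et al., 2020] | $1$ | $\le\kappa$ |
| NC-PL, $d_1=1$ (Proposition 2.1) | $1$ | $\le\kappa$ |
| NC-PL, any dimension (Theorem 3.1) | $\ge 1/(1+\kappa)$ | $\le(\kappa/\delta)^{\kappa}$ |
| NC-PL, $d_1=2$, $d_2=O(\kappa^2)$ (Theorem 4.1) | $\le 1/(c\kappa)$ | $\ge\delta^{1-c\kappa}$ |

### 1.1 Contributions

**Exact responses.** We determine the optimal Hölder exponent up to an absolute constant. The positive result is a short interpolation argument. Our main contribution is the matching counterexample, which applies to every selection rule.

**Approximate responses.** We show that the optimal Lipschitz constant at accuracy $\delta$ is $\delta^{-\Theta(\kappa)}$ as $\delta\to0$. On our instance, the sensitivity to $x$ of $T$ gradient ascent steps is $e^{\Theta(T)}$, although the iterates converge linearly. No continuous solver with the same accuracy avoids exponential growth.

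**Smooth objectives.** We show that $C^\infty$ objectives admit no better exponent in any bound that depends only on the smoothness constant, the PL constant and the dimension.

### 1.2 Related Work

**PL conditions in minimax optimization.** Nouiehed et al. [2019] prove stability of the solution set. Yang et al. [2021] obtain $O(\kappa\epsilon^{-2})$ complexity, and Pan and Li [2026] prove a matching deterministic lower bound. These results do not require a single-valued response map.

**Solution sets and selections.** The optimizers of a $C^2$ PL function form a manifold [Rebjock and Boumal, 2025]. Smooth globally PL functions have a global least-squares normal form [Boumal et al., 2026]. Closest to our question, Arbel and Mairal [2022] define a selection by gradient flow and prove its differentiability for $C^3$ parametric Morse–Bott objectives. Chen et al. [2025] prove a set-valued form of smoothness, assuming convex solution sets and Lipschitz second derivatives. All these results use more than a Lipschitz gradient. We know of no earlier limit on the regularity of all selections under the PL condition.

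**Unrolling.** Large derivatives of particular unrolled solvers are studied by Metz et al. [2019] and Scieur et al. [2022]. Our bound does not depend on the solver.

**Techniques.** Our curve follows the snowflake embedding of Assouad [1983], including its reuse of coordinates across scales. We smooth by the method of Lasry and Lions [1986]. Spending order $\kappa$ stages to reduce a gap by a constant factor also underlies the oracle lower bound of Yue et al. [2023]. The new steps are to make the snowflake the solution set of a globally PL function with a condition number of optimal order, and to force every selection to travel along it.

## 2 Preliminaries

**Notations.** Norms are Euclidean, and complex spaces are treated as real ones. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d_1}$. We write $\Phi(x)=\max_y f(x,y)$ and $Y^*(x)=\operatorname{Argmax}_y f(x,y)$.

We use the assumptions of Yang et al. [2021] and set $\kappa=l/\mu$.

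**Assumption 2.1 (Lipschitz Smooth).** Between any points $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $l(\|x-x'\|+\|y-y'\|)$.

**Assumption 2.2 (PL Condition in $y$).** Every $Y^*(x)$ is nonempty, and $\|\nabla_yf(x,y)\|^2\ge2\mu[\Phi(x)-f(x,y)]$ for all $x,y$, where $0<\mu\le l$.

**Definition 2.1 (Selections).** A map $g:\mathbb B\to\mathbb R^{d_2}$ is a *$\delta$-selection* if $\operatorname{dist}(g(x),Y^*(x))\le\delta$ for all $x\in\mathbb B$. A *selection* is a $0$-selection.

By Lemma A.1, any map with $\Phi(x)-f(x,g(x))\le\mu\delta^2/2$ on $\mathbb B$ is a $\delta$-selection. The next proposition collects essentially known facts [Nouiehed et al., 2019; Hermes, 1971].

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2:*

**a)** *$Y^*$ is $\kappa$-Lipschitz in the Hausdorff distance.*

**b)** *If $d_1=1$, there is a $\kappa$-Lipschitz selection.*

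**Remark 2.1.** The same argument follows the solution set at speed $\kappa$ along any single path of $x$. This is the situation of a warm-started algorithm. A selection must in addition give the same answer at $x$ whichever path led there.

## 3 Hölder Selections from Gradient Flow

Fix $y_0\in Y^*(0)$, and let $g_t(x)$ be the solution at time $t$ of $\dot y=\nabla_yf(x,y)$ started at $y_0$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the limit $g=\lim_{t\to\infty}g_t$ exists and is a selection, with*
$$\|g(x)-g(x')\|\le4\kappa\,\|x-x'\|^{1/(1+\kappa)}\qquad\text{for all }x,x'\in\mathbb B.$$
*For $0<\delta\le\kappa$ and $t=\mu^{-1}\ln(\kappa/\delta)$, the map $g_t$ is a $\delta$-selection with Lipschitz constant at most $(\kappa/\delta)^\kappa$.*

**Remark 3.1.** The proof balances separation of trajectories at rate $l$ against convergence at rate $\mu$, a standard argument in dynamical systems. It allows nearby trajectories to separate at the fastest possible rate throughout their convergence. The next section shows that this loses only a constant factor in the exponent.

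## 4 Lower Bounds for All Selections

**Theorem 4.1.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. For all $l,\mu$ with $\kappa\ge\kappa_0$, there are $d_2\le C\kappa^2$, $\delta_0=\delta_0(\kappa)>0$, and $f:\mathbb R^2\times\mathbb R^{d_2}\to\mathbb R$ satisfying Assumptions 2.1 and 2.2, such that:*

**a)** *Every $Y^*(x)$ is a compact arc or a point.*

**b)** *For every $\delta\in(0,\delta_0]$ and every continuous $\delta$-selection $g$, there are $x,x'\in\mathbb B$ with*
$$\|x-x'\|\le\delta^{c\kappa}\qquad\text{and}\qquad\|g(x)-g(x')\|\ge\delta.\tag{1}$$

*In particular, no selection is $\alpha$-Hölder for any $\alpha>1/(c\kappa)$, and every $\delta$-selection has Lipschitz constant at least $\delta^{1-c\kappa}$.*

**Corollary 4.1.** *For this $f$, let $y^T(x)$ be the result of $T$ gradient ascent steps on $f(x,\cdot)$ with stepsize $1/l$, started at a fixed $y_0\in Y^*(0)$. For all large $T$, the Lipschitz constant of $y^T$ on $\mathbb B$ lies between $e^{c'T}$ and $2^T$, where $c'>0$ is absolute.*

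Under strong concavity, this Lipschitz constant is at most $\kappa$ for all $T$.

**Remark 4.1.** We outline the construction. A *snowflake* curve is obtained by adding oscillations of frequency $2^k$ and amplitude $2^{-k/n}$ to a line. It has Hausdorff dimension $n$. The squared distance to such a curve can have spurious critical points between different strands.

We therefore add a scalar variable that controls how many oscillations are present. A weak quadratic, with curvature of order $1/n$, pulls it toward the full snowflake. When a point is caught between strands, a stronger force moves the variable the other way and flattens the curve. This yields a global PL constant of order $1/n$ with an $O(1)$-Lipschitz gradient.

Finally, we let the curve move with $x$. Two half-turns force every continuous selection through the midpoint of the arc at two values of $x$. Between these values the oscillations slide by one period, so the selection must traverse a full period of the snowflake.

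The fractal solution sets require an objective that is not $C^2$. The quantitative obstruction does not.

**Theorem 4.2.** *With constants as in Theorem 4.1, let $\kappa\ge\kappa_0$ and $\delta\in(0,\delta_0]$. There is a $C^\infty$ function $f_\delta$ on $\mathbb R^2\times\mathbb R^{d_2}$, with $d_2\le C\kappa^2$ independent of $\delta$, that satisfies Assumptions 2.1 and 2.2 and for which every continuous selection has a pair $x,x'\in\mathbb B$ satisfying (1).*

**Remark 4.2.** Suppose a change of variables $y=\Psi(x,v)$ brings $f$ to the normal form $\Phi(x)-\|v'\|^2$, where $v'$ consists of some coordinates of $v$. Then $\Psi(\cdot,0)$ is a selection. By Theorem 4.2, the Lipschitz constant of $\Psi$ cannot be bounded in terms of $l$, $\mu$ and the dimension, even for smooth objectives.

## 5 Conclusion

Replacing strong concavity by the PL condition preserves the Lipschitz continuity of the solution set, but lowers the optimal Hölder exponent of a best response from $1$ to $\Theta(1/\kappa)$. Analyses that track the gap are unaffected, while those that track a fixed Lipschitz response cannot cover the whole class. We leave three questions open: (a) the sharp constant in the exponent; (b) whether Lipschitz selections can fail to exist for every $\kappa>1$; (c) the optimal exponent when $d_2$ is fixed and $\kappa\to\infty$.

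## References

- M. Arbel and J. Mairal. Non-convex bilevel games with critical point selection maps. arXiv:2207.04888, 2022.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
- H. Chen, J. Li, and A. M.-C. So. Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization. arXiv:2506.04587, 2025.
- T. Chen, Y. Sun, and W. Yin. Tighter analysis of alternating stochastic gradient method for stochastic nested problems. arXiv preprint, 2021.
- H. Hermes. On continuous and measurable selections and the existence of solutions of generalized differential equations. *Proc. AMS*, 1971.
- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
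- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
- L. Metz, N. Maheswaranathan, J. Nixon, C. D. Freeman, and J. Sohl-Dickstein. Understanding and correcting pathologies in the training of learned optimizers. *ICML*, 2019.
- M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.
- S. Pan and J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.
- Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*, 2025.
- D. Scieur, Q. Bertrand, G. Gidel, and F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271, 2022.
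- J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604, 2021.
- P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

# Appendix

## A Useful Lemmas

**Lemma A.1 [Karimi et al., 2016].** *Under Assumptions 2.1 and 2.2,*
$$\|\nabla_yf(x,y)\|\ge\mu\operatorname{dist}(y,Y^*(x)),\qquad\Phi(x)-f(x,y)\ge\tfrac\mu2\operatorname{dist}(y,Y^*(x))^2.$$
*A gradient ascent step of size $1/l$ multiplies the gap $\Phi-f$ by at most $1-1/\kappa$.*

**Proof of Proposition 2.1.** For $y\in Y^*(x)$ we have $\|\nabla_yf(x',y)\|\le l\|x-x'\|$, so Lemma A.1 gives (a).

For (b), take a grid in $[-1,1]$ and a fixed point of $Y^*(-1)$. Project it successively onto the solution sets at the grid points, and interpolate linearly. The resulting maps are $\kappa$-Lipschitz. As the mesh tends to zero, a subsequence converges uniformly to a map $g$ with $\nabla_yf(x,g(x))=0$, which is a selection. ∎

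Call $h=\min_\omega h_\omega$ an *$L$-envelope* if:

- each $h_\omega$ is nonnegative and has an $L$-Lipschitz gradient;
- $h_\omega(v)$ and $\nabla h_\omega(v)$ are continuous in $(\omega,v)$;
- locally in $v$, the minimum can be taken over a compact set of indices.

Then $h-\frac L2\|\cdot\|^2$ is concave. By Danskin's theorem, the superdifferential $\partial h(v)$ is the convex hull of the gradients $\nabla h_\omega(v)$ over the minimizing, or *active*, indices. Define
$$\mathcal Rh(v)=\max_{v'}\{h(v')-L\|v-v'\|^2\}.$$

**Lemma A.2.** *Let $h,h_1,h_2$ be $L$-envelopes.*

**a)** *$\mathcal Rh$ is nonnegative, has a $2L$-Lipschitz gradient, and has the same zeros as $h$.*

**b)** *Let $\Pi$ be a coordinate projection. If $\|\Pi p\|^2\ge2\mu h(v)$ for all $v$ and all $p\in\partial h(v)$, then $\|\Pi\nabla\mathcal Rh\|^2\ge2\mu\mathcal Rh$.*

**c)** *$\sup|\sqrt{\mathcal Rh_1}-\sqrt{\mathcal Rh_2}|\le3\sup|\sqrt{h_1}-\sqrt{h_2}|$.*

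*Proof.* The function $\mathcal Rh+L\|\cdot\|^2$ is a maximum of affine functions, so it is convex. The function $\mathcal Rh(v)-L\|v\|^2$ is concave, since it is the maximum over $v'$ of the jointly concave function
$$h(v')-\tfrac L2\|v'\|^2-\tfrac L2\|v'-2v\|^2.$$
Thus $\nabla\mathcal Rh$ exists and is $2L$-Lipschitz. Clearly $\mathcal Rh\ge h$. If $h(v)=0$, then $h(v')\le\frac L2\|v'-v\|^2$ for all $v'$, so $\mathcal Rh(v)=0$. This proves (a).

At the unique maximizer $v'$ we have $p:=\nabla\mathcal Rh(v)=2L(v'-v)\in\partial h(v')$ and $\mathcal Rh(v)\le h(v')$. This gives (b).

Nonnegativity of the $h_\omega$ implies $\|p\|^2\le2Lh(v')$, and hence $h(v')\le2\mathcal Rh(v)$. Let $\beta=\sup|\sqrt{h_1}-\sqrt{h_2}|$, and let $v'$ be the maximizer for $h_1$. Then
$$\mathcal Rh_1(v)-\mathcal Rh_2(v)\le h_1(v')-h_2(v')\le2\beta\sqrt{h_1(v')}\le3\beta\sqrt{\mathcal Rh_1(v)}.$$
This and the symmetric inequality give (c). ∎

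The next lemma turns a Lipschitz family of PL functions into one jointly smooth function with the same solution sets.

**Lemma A.3.** *Let $F(\xi,y)\ge0$ have an $L$-Lipschitz gradient in $y$ and satisfy $\|\nabla_yF\|^2\ge2\mu F$, where $L\ge\max\{2,\mu\}$. Suppose $\sqrt F$ is $\lambda$-Lipschitz in $\xi$, with $0<\lambda\le\mu/(250L)$. Set*
$$H(x,y)=\min_\xi\{F(\xi,y)+\|x-\xi\|^2\},\qquad\widetilde F=\mathcal RH.$$
*Then $\widetilde F\ge0$ has the same zeros as $F$, has a jointly $2L$-Lipschitz gradient, and satisfies $\|\nabla_y\widetilde F\|^2\ge\frac\mu2\widetilde F$.*

*Proof.* Continuity of $F$ and uniform smoothness in $y$ make $\nabla_yF$ continuous. So $H$ is an $L$-envelope, and it has the same zeros as $F$.

Fix $(x,y)$ with $r=\sqrt{F(x,y)}>0$, and let $\xi$ be active. Then $\|x-\xi\|\le r$. Since $\sqrt{F(x,\cdot)}$ is $\sqrt L$-Lipschitz, it is at most $2r$ within distance $r/\sqrt L$ of $y$. On that ball, $E=F(\xi,\cdot)-F(x,\cdot)$ satisfies $|E|\le5\lambda r^2$.

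The gradient of $E$ is $2L$-Lipschitz. A step of length $s=r\sqrt{\lambda/L}$ in the direction of $\nabla E(y)$ gives $s\|\nabla E(y)\|\le10\lambda r^2+Ls^2$. Hence
$$\|\nabla E(y)\|\le11\sqrt{\lambda L}\,r\le\tfrac12\|\nabla_yF(x,y)\|.$$
Every $p\in\partial H(x,y)$ therefore satisfies $\|p_y\|^2\ge\frac\mu2F(x,y)\ge\frac\mu2H(x,y)$. This inequality is trivial when $r=0$. Now apply Lemma A.2. ∎

## B Proofs for Gradient Flow

**Proof of Theorem 3.1.** Let $G(t)=\Phi(x)-f(x,g_t(x))$. Since $\|\nabla_yf(x,y_0)\|\le l$ on $\mathbb B$, we have $G(0)\le l^2/(2\mu)$. While $G>0$, the PL condition gives
$$G'=-\|\dot g_t\|^2\le-2\mu G,\qquad(\sqrt G)'\le-\sqrt{\mu/2}\,\|\dot g_t\|.$$
The trajectory thus has finite length and converges to some $g(x)\in Y^*(x)$, with
$$\|g_t(x)-g(x)\|\le\sqrt{2G(t)/\mu}\le\kappa e^{-\mu t}.$$
By Grönwall's inequality, $g_t$ is $(e^{lt}-1)$-Lipschitz. This proves the claim about $\delta$-selections.

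For $r=\|x-x'\|\in(0,2]$ we get $\|g(x)-g(x')\|\le e^{lt}r+2\kappa e^{-\mu t}$. Choose $t\ge0$ with $e^{(l+\mu)t}=2\kappa/r$. Both terms are then at most $2\kappa r^{1/(1+\kappa)}$. ∎

## C A PL Function Vanishing on a Snowflake

Let $n\ge4$ and $K$ be integers, with $K$ larger than an absolute constant. Put $M=Kn$, $P=2^M$ and $\Theta=2\pi P$. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ in this section involve absolute constants. They do not depend on $n$, $K$, or the parameters $B,\Lambda,b,\varepsilon$ introduced below.

**Lemma C.1.** *For $N=512M$, there is a smooth $\Theta$-periodic map $\psi:\mathbb R\to\mathbb C^N$ with $\psi(-t)=\overline{\psi(t)}$, $\|\psi\|=1$, $\|\psi'\|\le1$, $\|\psi''\|\le1$, and*
$$\|\psi(t)-\psi(t')\|\ge\tfrac18\min\{1,|t-t'|\}\qquad\text{whenever }|t-t'|\le\pi P.$$

*Proof.* Take $\psi(t)=N^{-1/2}(e^{i\lambda_jt})_{j\le N}$. Set half of the frequencies equal to $1/2$, and draw the others independently and uniformly from $\{1/P,2/P,\dots,1\}$. Let $s=|t-t'|$.

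For $s\le2\pi$, the fixed frequencies contribute $2\sin^2(s/4)\ge s^2/64$ to the squared distance.

For $2\pi\le s\le\pi P$, summing a geometric series gives $|\mathbb Ee^{i\lambda s}|\le\pi/s\le1/2$. By Hoeffding's inequality, the average of $\cos(\lambda_js)$ over the random frequencies exceeds $5/8$ with probability at most $e^{-2M}$. A grid of spacing $1/8$ in this range has at most $2^{M+5}$ points, and the average is $1$-Lipschitz in $s$. For some draw, the average is therefore at most $3/4$ on the whole range. The squared distance is then at least $1/4$. ∎

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[2,\infty)$, and has $\chi'>0$ on $(0,2)$. For $\eta\ge0$ define
$$a=\eta/n,\qquad\tau=n\log_2(1/a),\qquad q_k(\eta)=2^{-k/n}\chi(\tau-k),$$
with $\tau=\infty$ and $q_k=2^{-k/n}$ at $\eta=0$.

Let $\mathcal H=(\mathbb C^N)^M$, and call its $M$ factors *blocks*. Define
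$$w_\eta(t)=\sum_{k\ge0}q_k(\eta)\,\psi(2^kt)\otimes e_{k\bmod M}\in\mathcal H,\qquad\Gamma_\eta(t)=(t,w_\eta(t)).$$
We call the $k$-th summand *level* $k$. The curve $\Gamma_0$ is the snowflake, and $\Gamma_\eta$ is a straight line for $\eta\ge n$.

**Lemma C.2.** *Write $s=|t-t'|$, $\rho=s^{1/n}$ and $\Delta\Gamma=\Gamma_\eta(t)-\Gamma_\eta(t')$.*

**a)** *Each block of $w_\eta(t)-w_0(t)$ has norm at most $Ca$. For $\eta>0$, the vector $\partial_\eta\Gamma$ lies in at most two blocks, $\|\partial_\eta\Gamma\|\le C$, and $\|\partial_\eta^2\Gamma\|\le C/a$. For $0\le\tau<\infty$, we have $\|\partial_t\Gamma\|\le Ca2^\tau$ and $\|\partial_t^2\Gamma\|\le Ca4^\tau$.*

**b)** *Each block of $\Delta\Gamma$ has norm at most $C\rho$, and $\rho\le8a+C\|\Delta\Gamma\|/\sqrt n$.*

**c)** *If $\eta>0$ and $\|\Delta\Gamma\|\le ca$, then $\|\Delta\Gamma-(t-t')\partial_t\Gamma_\eta(t')\|\le C\|\Delta\Gamma\|^2/a$.*

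**d)** *For each $c_1\in(0,1/2]$ there is $\gamma=\gamma(c_1)>0$ such that, if $c_1\le\tau<\infty$ and $\rho\le2^{K/2}a$, then*
$$\langle\Delta\Gamma,\partial_\eta\Delta\Gamma\rangle\le C2^{-K}a-\gamma a\,\mathbf 1\{2^\tau s\ge c_1\}.$$

*Proof.* **Part (a).** Only levels $k>\tau-2$ contribute to $w_\eta-w_0$, and within a block their weights $2^{-k/n}$ decrease by the factor $2^{-K}$. Only levels with $0<\tau-k<2$ contribute to the $\eta$-derivatives. For these levels $2^{-k/n}\in[a,2a]$, while $\tau'=-1/(a\ln2)$ and $|\tau''|\le C/a^2$. The bounds on the $t$-derivatives are geometric sums over $k<\tau$.

For the other parts, assume $s>0$. We first bound the contribution to $\Delta\Gamma$ of the levels that share a block with level $k$:
$$\begin{aligned}\text{levels }k+M,\,k+2M,\dots&\ \text{ contribute at most }\ 4\cdot2^{-K}\,2^{-k/n},\\ \text{levels }k-M,\,k-2M,\dots&\ \text{ contribute at most }\ 2\cdot2^{K-M}(2^ks)\,2^{-k/n}.\end{aligned}\tag{2}$$
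If $2^ks\le2^{M/2}$, these add up to at most $6\cdot2^{-K}2^{-k/n}$. Let $j$ be the least nonnegative integer with $2^js\ge1$.

**Part (b).** In any one block, the levels $k\ge j$ contribute at most $4\cdot2^{-j/n}\le4\rho$. The levels $k<j$ contribute at most $\sum_{k<j}\rho(2^ks)^{1-1/n}\le C\rho$.

For the second claim, suppose $\rho>8a$, that is, $2^\tau s>2^{3n}$. If $s\ge\sqrt n$, the first coordinate gives $\|\Delta\Gamma\|\ge s\ge\sqrt n\rho/2$.

Otherwise $2^js\le2^n$, so $\tau>j+2n$. For $j\le k<j+n$ we then have $1\le2^ks\le2^{2n}$ and $q_k=2^{-k/n}\ge\rho/4$. By Lemma C.1 and (2), each of these $n$ distinct blocks has norm at least $\rho/64$.

**Part (c).** The curve is straight if $\tau\le0$. For $\tau>0$ we claim that
$$\|\Delta\Gamma\|\ge c'a\min\{1,2^\tau s\}\tag{3}$$
for an absolute $c'>0$. The first coordinate gives this if $\tau\le1$ or $s\ge1$.

Otherwise let $k=\min\{j,\lfloor\tau\rfloor-1\}$, so that $2^ks\le2$. Level $k$ contributes at least $\chi(1)2^{-k/n}\min\{1,2^ks\}/8$. For large $K$, the other levels in its block contribute at most half of this. This follows from (2), because the later levels vanish unless $k=j$, in which case $2^ks\ge1$. Since $2^{-k/n}\ge a$ and $\min\{1,2^ks\}\ge\frac14\min\{1,2^\tau s\}$, we obtain (3).

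If $c<c'$, then (3) gives $2^\tau s\le C\|\Delta\Gamma\|/a$. By (a), the Taylor remainder is at most $Ca(2^\tau s)^2$, which proves (c).

**Part (d).** Here $2^\tau s=(\rho/a)^n\le2^{M/2}$. By (2), the inner product equals
$$\sum_{k\ge0:\ 0<\tau-k<2}q_kq_k'\,\|\psi(2^kt)-\psi(2^kt')\|^2+O(2^{-K}a).$$
Each coefficient satisfies $q_kq_k'\le-a(\chi\chi')(\tau-k)\le0$. Some $k\ge0$ has $\tau-k\in[c_1,3/2]$, and $\chi\chi'$ has a positive minimum on that interval. If $2^\tau s\ge c_1$, then $2^ks\ge c_1/4$, and Lemma C.1 finishes the proof. ∎

**The function.** Let $U$ be a Euclidean space containing an isometric copy of $\mathbb R\times\mathcal H$. Fix a nonempty closed interval $I$, a shift $\theta\in\mathbb R$, a number $\sigma_0\ge0$, and a $(1/n)$-Lipschitz function $\sigma:I\to[\sigma_0,\infty)$. For $\omega=(\zeta,t)\in[-\sigma_0,\infty)\times I$ put
$$\eta=\zeta+\sigma(t),\qquad W_\omega=(t,w_\eta(t-\theta)),\qquad R_\omega=B\eta/\sqrt n.$$
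Let $\varphi(d,R)=d^2+(d-R)_+^2$. For $y=(z,u)\in\mathbb R\times U$, define
$$h_\omega(y)=\Lambda(z-\zeta)^2+\varphi(\|u-W_\omega\|,R_\omega)+\frac bnz^2,\qquad h=\min_\omega h_\omega.\tag{4}$$
The two terms of $\varphi$ are squared distances to a point and to a ball. So for $b\le1$, $h$ is an $L$-envelope with $L=2\Lambda+4$. Its zero set is
$$\{0\}\times\{(t,w_{\sigma(t)}(t-\theta)):t\in I\}.$$

**Lemma C.3.** *There are absolute constants $K,B,\Lambda,b,c_*,n_0>0$ such that, for $n\ge n_0$ and all data as above,*
$$\|p\|^2\ge\frac{c_*}n\,h(y)\qquad\text{for all }y\text{ and all }p\in\partial h(y).$$

*Proof.* We choose $B$ large, then $K$ and $\Lambda$ large, then $b$ and $\varepsilon$ small, and finally $n_0\ge\max\{B^2,\Lambda^2\}$. By translation we may assume $\theta=0$.

Write $p=\mathbb E\nabla h_\omega(y)$ for a finitely supported distribution on the active indices. Below, $\omega$ ranges over its support. Set
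$$d_\omega=\|u-W_\omega\|,\qquad D=\max_\omega d_\omega,\qquad A=\max_\omega\eta_\omega/n,\qquad S=A+D/\sqrt n.$$
Let $m_\omega=1+(1-R_\omega/d_\omega)_+\in[1,2]$, with $m_\omega=1$ if $d_\omega=0$. Let $J_\omega=2\Lambda(z-\zeta_\omega)$. Then
$$p_u=2\,\mathbb E[m_\omega(u-W_\omega)],\qquad p_z=\mathbb EJ_\omega+2bz/n.$$
We first compare the active indices, and then treat small and large $D/A$ separately.

**Optimality in $\zeta$.** For fixed $t$ and $\eta>0$, the $\eta$-derivative of the $\varphi$-term in (4) is
$$e_\omega=2m_\omega\langle W_\omega-u,\partial_\eta\Gamma_\eta(t)\rangle-\frac{2B}{\sqrt n}(d_\omega-R_\omega)_+.\tag{5}$$
At $\eta=0$, define $e_\omega$ as the upper limit of this expression as $\eta\downarrow0$. Minimality gives $J_\omega\le e_\omega$, with equality if $\zeta_\omega>-\sigma_0$. With $\bar z=\max\{z,-\sigma_0\}$, it follows that
$$|\zeta_\omega-\bar z|\le|e_\omega|/(2\Lambda),\qquad|e_\omega|\le CD.\tag{6}$$

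**Comparing active indices.** The first coordinate shows that any two active values of $t$ differ by at most $2D$. By (6), the active values of $\eta$, and hence of $R$, differ by $O(D/\Lambda)$. Moreover,
$$\Lambda(z-\zeta_\omega)^2=\Lambda(z-\bar z)^2+O(D^2/\Lambda).$$
Indeed, the error is zero if $z<-\sigma_0=\zeta_\omega$, and in every other case both squared terms are $O(D^2/\Lambda)$.

The active values $h_\omega(y)$ coincide. Also $|\partial_R\varphi|\le2d$, and $\varphi(d,R)-d^2$ is nondecreasing in $d$. Hence $d_\omega^2\ge(1-C/\Lambda)D^2$ for every $\omega$.

Let $(\zeta_0,t_0)$ attain $A$, and put $\eta_0=nA$ and $V_\omega=\Gamma_{\eta_0}(t_\omega)$. Let $V_*=\Gamma_{\eta_0}(t_*)$ be a point of $\Gamma_{\eta_0}(I)$ nearest to $u$. Since $|t_*-t_0|\le2D$, the index $(\zeta_0,t_*)$ has $\eta$ within $2D/n$ of $\eta_0$. Its value in (4) is at least that of $(\zeta_0,t_0)$. The same properties of $\varphi$, together with Lemma C.2(a), give
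$$(1-C/\Lambda)D^2\le\|u-V_*\|^2\le\|u-V_\omega\|^2\le(1+C/\Lambda)D^2.\tag{7}$$

**Near the curve.** Suppose $0<D\le c_0A$, where $c_0$ is a small absolute constant. Optimality of $t_*$ gives
$$\langle u-V_*,(t_\omega-t_*)\partial_t\Gamma_{\eta_0}(t_*)\rangle\le0.$$
Since $\|V_\omega-V_*\|\le3D$, Lemma C.2(c) applies and yields
$$\|u-V_\omega\|^2\ge\|u-V_*\|^2+(1-CD/A)\|V_\omega-V_*\|^2.$$
By (7), every $u-W_\omega$ is within $CD/\sqrt\Lambda\le D/4$ of $u-V_*$, which has length at least $3D/4$. Therefore
$$\|p\|\ge D\qquad\text{whenever }D\le c_0A,\tag{8}$$
the case $D=0$ being trivial.

**Away from the curve.** Suppose $D>c_0A$, so that $0<S\le CD$. Define the reweighted mean $\bar{\mathbb E}X=\mathbb E[mX]/\mathbb Em$. Then $\|u-\bar{\mathbb E}W\|\le\|p\|$.

By (7) and Lemma C.2(b) at $\eta_0$, every pair of active indices has $\rho\le CS$. By parts (a) and (b) of that lemma, each block of $W_\omega-W_{\omega'}$ has norm at most $CS$. Each block of $W_\omega-u$ thus has norm at most $C(S+\|p\|)$. Since $\partial_\eta\Gamma$ occupies at most two blocks, (5) gives
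$$\Big|e_\omega+\frac{2B}{\sqrt n}(d_\omega-R_\omega)_+\Big|\le C_2(S+\|p\|),\qquad|e_\omega|\le C(BS+\|p\|),\tag{9}$$
where $C_2$ is absolute. The block bound holds in every block, so (9) also holds at $\eta=0$ by passing to the limit.

We claim that
$$\|p\|\ge\varepsilon S\qquad\text{whenever }D>c_0A.\tag{10}$$
Assume instead that $\|p\|<\varepsilon S$. Then (6) and (9) give $|\zeta_\omega-\bar z|\le CBS/\Lambda$. Using $D/n\le S/\Lambda$ and $\zeta_\omega\le nA$, we obtain
$$|\eta_\omega-\eta_0|\le CBS/\Lambda,\qquad2bz/n\le4bS.\tag{11}$$

*Case 1: $D\ge4B\sqrt nA$.* Here $d_\omega-R_\omega\ge D/4$ and $S\le2D/\sqrt n$. By (9), $J_\omega\le(2C_2-B/4)S$. Taking $B=8C_2+24$ gives $p_z\le-2S$, a contradiction.

*Case 2: $c_0A<D<4B\sqrt nA$.* Here $A>0$ and $S\le5BA$. Put $\beta=B^2/\Lambda+\varepsilon$, which we may make arbitrarily small. By (11), $|\eta_\omega-\eta_0|\le C\beta A$, so $\eta_\omega\ge\eta_0/2$.

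Write $\dot V_\omega=\partial_\eta\Gamma_{\eta_0}(t_\omega)$. Lemma C.2(a) gives
$$\|W_\omega-V_\omega\|+\|u-\bar{\mathbb E}V\|\le C\beta S,\qquad\|\partial_\eta\Gamma_{\eta_\omega}(t_\omega)-\dot V_\omega\|\le C\beta.\tag{12}$$
The last difference occupies at most four blocks, so its inner product with $W_\omega-u$ is $O(\beta S)$. Drop the nonpositive last term of (5) and average. With $\omega,\omega'$ independent under $\bar{\mathbb E}$, we get
$$\mathbb EJ_\omega\le(\mathbb Em)\;\bar{\mathbb E}\langle V_\omega-V_{\omega'},\dot V_\omega-\dot V_{\omega'}\rangle+C\beta S.\tag{13}$$
We now check three conditions in order to apply Lemma C.2(d) at $\eta_0$.

First, every pair has $\rho\le CS\le CBA\le2^{K/2}A$, once $K$ is large.

Second, $\tau$ is bounded below. Since $\bar t=\bar{\mathbb E}t$ lies in $I$, (7) and (12) give
$$\tfrac34D\le\|u-\Gamma_{\eta_0}(\bar t)\|\le\tfrac14D+2\sup_t\|w_{\eta_0}(t)\|.$$
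If $\tau\le1$, then $A\ge1/2$ and the supremum equals $\chi(\tau)$, so $\chi(\tau)\ge c_0/8$. In all cases, $\tau\ge c_1$ for an absolute $c_1\in(0,1/2]$.

Third, many pairs are separated. By (7) and (12), $\|V_\omega-\bar{\mathbb E}V\|\in[D/2,2D]$. Hence $\bar{\mathbb E}\|V_\omega-V_{\omega'}\|^2\ge D^2/2$, while $\|V_\omega-V_{\omega'}\|\le4D$ always. With probability at least $1/64$, therefore,
$$\|V_\omega-V_{\omega'}\|\ge D/2>c_0A/2.$$
For these pairs, Lemma C.2(a) gives $2^\tau s\ge c_1$, after decreasing $c_1$ if necessary.

For large $K$, Lemma C.2(d) now bounds the mean in (13) above by $-\gamma A/128$. Together with (11), this gives
$$p_z\le-\Big(\frac{\gamma}{640B}-C\beta-4b\Big)S<-\varepsilon S$$
for large $\Lambda$ and small $b,\varepsilon$. This contradiction proves (10).

**Putting pieces together.** From here on, constants may depend on the parameters just fixed. By (6) and (8) near the curve, and by (9) and (10) away from it,
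$$D\le C\sqrt n\|p\|,\qquad\max_\omega|e_\omega|\le C\|p\|.$$
By (6),
$$p_z=2\Lambda(z-\bar z)+2bz/n+O(\|p\|).$$
The first term is nonzero only if $z<-\sigma_0$, and then both of the first two terms are negative. They cannot cancel, so $|z-\bar z|+|z|/n\le C\|p\|$. Substituting these bounds and (6) into (4) gives $h(y)\le Cn\|p\|^2$. ∎

## D Proofs for the Lower Bounds

Fix the constants of Lemma C.3, and let $n$ be large. We write $C_n$ for constants that depend only on $n$.

**Lemma D.1.** *Let $0<\delta\le1$ and $\ell\le12$. Suppose $G:[0,\ell]\to\mathbb R\times\mathcal H$ stays within $\delta$ of $\Gamma_0(\mathbb R)$, and its first coordinate differs by $\Theta$ at the two endpoints. Then there are $v,v'$ with $|v-v'|\le\delta^n$ and $\|G(v)-G(v')\|>2\delta$.*

*Proof.* Divide $[0,\ell]$ into $\lceil12\delta^{-n}\rceil$ equal parts. At each division point $v_i$, choose $t_i$ with $\|G(v_i)-\Gamma_0(t_i)\|\le\delta$. If the claim fails, Lemma C.2(b) at $\eta=0$ gives
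$$|t_{i+1}-t_i|\le(4C\delta/\sqrt n)^n\le\delta^n.$$
The first coordinate of $G$ then changes by at most $13+2\delta<\Theta$, a contradiction. ∎

The function (4) depends on its data only through the set $\mathcal S=\{(\zeta,W_\omega,R_\omega)\}$, so we denote it by $h_{\mathcal S}$. Each $\sqrt{h_\omega}$ is the norm of a vector that is Lipschitz in $(\zeta,W,R)$. Hence
$$\sup\big|\sqrt{h_{\mathcal S}}-\sqrt{h_{\mathcal S'}}\big|\le C\,d_H(\mathcal S,\mathcal S'),\tag{14}$$
where $d_H$ is the Hausdorff distance. Also $h_{r\mathcal S}(y)=r^2h_{\mathcal S}(y/r)$ for $r>0$, so Lemma C.3 holds for $r\mathcal S$ as well.

**Proof of Theorem 4.1.**

**The family of curves.** Take
$$\sigma_0=0,\qquad I=[-3\Theta-n^2,\ 3\Theta+n^2],\qquad\sigma(t)=(|t|-3\Theta)_+/n.$$
At the endpoints of $I$ we have $\eta\ge n$, so $w_\eta=0$ there.

Let $U=\mathbb C\times\mathbb C^{MN}\times\mathbb R^{MN}$. For a unit complex number $\nu$, embed $\mathbb R\times\mathcal H$ isometrically by
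$$Q_\nu(t,w)=(\nu t,\ \nu\operatorname{Im}w,\ \operatorname{Re}w),$$
and let $\mathcal S(\theta,\nu)$ be the resulting set. We have $Q_{-\nu}(t,w)=Q_\nu(-t,\bar w)$, and $\sigma$ is even. Therefore
$$\mathcal S(\theta,-\nu)=\mathcal S(\theta,\nu)\qquad\text{for }\theta\in\{0,\Theta\}.\tag{15}$$

For $\xi\in\mathbb C\cong\mathbb R^2$, define
$$r(\xi)=\min\{1,|\xi-3|,|\xi+3|\},\qquad\theta(\xi)=\Theta\min\{1,(\operatorname{Re}\xi)_+\},\qquad\nu(\xi)=\frac{\sqrt{9-\xi^2}}{|\sqrt{9-\xi^2}|}.$$
The principal square root changes sign only across the real rays $|\xi|\ge3$, near which (15) applies. For $\xi\ne\pm3$, set $\mathcal S_\xi=r(\xi)\,\mathcal S(\theta(\xi),\nu(\xi))$. Set $\mathcal S_{\pm3}=\{(\zeta,0,B\zeta/\sqrt n):\zeta\ge0\}$.

The map $\xi\mapsto\mathcal S_\xi$ is $C_n$-Lipschitz for $d_H$. We check each parameter.

- **Shift.** When $\theta$ changes to $\theta'$, replace $t$ by the projection of $t+\theta'-\theta$ onto $I$. If the projection is inactive, the argument of $w$ is unchanged. Otherwise the new $w_\eta$ vanishes identically. In both cases $\eta$ changes by at most $|\theta-\theta'|/n$, so the point moves by $O(|\theta-\theta'|)$.
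- **Rotation.** We have $\|W_\omega\|\le C_n$, and every local branch of $\nu$ satisfies $\|\nabla\nu\|\le1/r$.
- **Scale.** The points of $r\mathcal S$ are
$$\big(\zeta,\ rQ_\nu(t,w_{\zeta/r+\sigma(t)}(t-\theta)),\ B(\zeta+r\sigma(t))/\sqrt n\big),\qquad\zeta\ge0,\ t\in I.$$
Their $r$-derivatives are bounded by $C_n$, because $\partial_\eta w=0$ when $\zeta/r\ge n$. They converge to $\mathcal S_{\pm3}$ as $r\to0$.

**The objective.** Let $F(\xi,\cdot)=\mathcal Rh_{\mathcal S_\xi}$. By Lemmas A.2 and C.3, it has a $2L$-Lipschitz gradient and satisfies $\|\nabla_yF\|^2\ge c_*F/n$. At $\xi=\pm3$, this inequality follows by continuity. For $\xi\neq\pm3$ the zero set is the arc
$$Z(\xi)=\{0\}\times r(\xi)\,Q_{\nu(\xi)}\{(t,w_{\sigma(t)}(t-\theta(\xi))):t\in I\},$$
and $Z(\pm3)=\{0\}$.

By (14) and Lemma A.2(c), $\sqrt F$ is $C_n$-Lipschitz in $\xi$. Lemma A.3 thus applies to $F(x/N_1,y)$ for a large $N_1=N_1(n)$, and gives a function $\widetilde F$. Define
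$$f(x,y)=-\frac l{4L+1}\,(4N_1)^{-2}\,\widetilde F(4N_1x,4N_1y).\tag{16}$$
This function is $l$-smooth, its PL constant is at least an absolute multiple of $l/n$, and $Y^*(x)=Z(4x)/(4N_1)$. Take $n=\lfloor c_2\kappa\rfloor$ with a small absolute $c_2>0$. Then both assumptions hold, and $d_2=3MN+3=O(\kappa^2)$. This proves (a).

**Every selection crosses the snowflake.** Let $g$ be continuous on $\{|\xi|\le4\}$ and within $\delta\le1$ of $Z(\xi)$. Let $g_u$ be its $U$-component, and let $g_1\in\mathbb C$ be the first coordinate of $g_u$.

Follow $\nu$ continuously once around the circle $|\xi+3|=1$. It returns with the opposite sign, so $\operatorname{Re}(\bar\nu g_1)$ vanishes at some point $\xi_-$ of the circle. In the same way, it vanishes at some $\xi_+$ on the circle $|\xi-3|=1$.

Join $\xi_-$ to $\xi_+$ by a shortest arc to $-2$, the segment $[-2,2]$, and a shortest arc from $2$. This path has length less than $12$, has $r=1$, and does not cross the two rays. Along it, with $\nu$ continuous, define
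$$G=Q_\nu^*g_u-(\theta,0).$$
The first coordinate of $G$ is $G_1=\operatorname{Re}(\bar\nu g_1)-\theta$, which goes from $0$ to $-\Theta$. Stop the path when $|G_1|$ first equals $\Theta$.

Until then, a nearest point of $Z(\xi)$ has parameter $|t|\le2\Theta+\delta\le3\Theta$, so $\sigma(t)=0$. Thus $G$ stays within $\delta$ of $\Gamma_0(\mathbb R)$. Lemma D.1 gives points $\xi,\xi'$ at path distance at most $\delta^n$ with $\|G(\xi)-G(\xi')\|>2\delta$.

The maps $\nu$ and $\theta$ are $C_n$-Lipschitz along the path, and $\|g\|\le C_n$. For small $\delta$, it follows that
$$\|g(\xi)-g(\xi')\|\ge2\delta-C_n\delta^n\ge\delta.$$

A continuous $\delta$-selection of $Y^*$ rescales to such a map with accuracy $4N_1\delta$. We obtain a pair with $\|g(x)-g(x')\|\ge\delta$ and $\|x-x'\|\le(4N_1\delta)^n\le\delta^{n-1}$, for small $\delta$. Since $n-1\ge c\kappa$, this proves (b). The final claims follow because a selection is a $\delta$-selection for every $\delta>0$. ∎

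**Proof of Corollary 4.1.** The initial gap is at most $l^2/(2\mu)$ on $\mathbb B$. By Lemma A.1, $y^T$ is a continuous $\delta$-selection with $\delta=\kappa e^{-T/(2\kappa)}$. We may assume $c\kappa_0\ge2$. For large $T$, the Lipschitz constant $L_T$ of $y^T$ then satisfies
$$L_T\ge\delta^{-c\kappa/2}=\kappa^{-c\kappa/2}e^{cT/4}\ge e^{cT/8}.$$
For the upper bound, $L_0=0$ and $L_{T+1}\le2L_T+1$. ∎

**Proof of Theorem 4.2.**

**The family of curves.** Take $U=\mathbb R\times\mathcal H$, $I=\mathbb R$ and $\sigma_0\in(0,1]$. Let $\phi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. At parameter $\xi$, use
$$\sigma(t)\equiv\sigma_0+n\phi(\xi),\qquad\theta=\Theta\arg(\xi)/(2\pi).$$
By periodicity, $\mathcal S_\xi$ does not depend on the branch of the argument. For $|\xi|\le1/2$ it does not depend on $\theta$ at all, since $\eta\ge n$ there. Hence $\xi\mapsto\mathcal S_\xi$ is $C_n$-Lipschitz, uniformly in $\sigma_0$. Construct $F$ and $\widetilde F$ as before.

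**The obstruction.** Let $g$ be a continuous selection of the zero sets $Z(\xi)$. Along the unit circle, $G=g_u-(\theta,0)$ lies on $\Gamma_{\sigma_0}(\mathbb R)$, and so within $C\sigma_0$ of $\Gamma_0(\mathbb R)$. Its first coordinate changes by $\Theta$ in one turn.

Choose $\sigma_0$ so that $C\sigma_0\le4N_1\delta$. Lemma D.1 and the rescaling (16) then give (1), as in the previous proof. It remains to make $\widetilde F$ smooth without changing its zero set $\mathcal Z$.

**Smoothness near $\mathcal Z$.** The function $\widetilde F$ is built by four optimizations. At a zero, each has a unique and nondegenerate optimizer:

- In (4), the minimizer has $\zeta=0$, which is interior, and $R>0=d$. Locally the term $(d-R)_+^2$ vanishes and $w_\eta$ is a finite smooth sum. The Hessian in $(\zeta,t)$ is positive definite, because of the term $\Lambda(z-\zeta)^2$ and the first coordinate $t$ of $W_\omega$.
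- In each of the two applications of $\mathcal R$, the maximizer is $v'=v$ and the objective is strongly concave.
- In Lemma A.3, the minimizer is $\xi=x$. The Hessian is at least twice the identity, because $F\ge0$ vanishes there.

Applying the implicit function theorem to these steps in the order of construction shows that $\widetilde F$ is $C^\infty$ on an open set $\mathcal O\supset\mathcal Z$.

**Smoothness elsewhere.** Take a locally finite smooth partition of unity $(\phi_i)$ with compact supports, each contained in $\mathcal O$ or disjoint from $\mathcal Z$. For supports in $\mathcal O$, let $F_i=\widetilde F$. For the others, let $F_i$ be a mollification of $\widetilde F$. The function $\widehat F=\sum_i\phi_iF_i$ is $C^\infty$.

We have $\|\nabla^2F_i\|\le4L$ on the support of $\phi_i$. Since $\sum_i\phi_i=1$, the difference $\nabla^2\widehat F-\sum_i\phi_i\nabla^2F_i$ involves only $F_i-\widetilde F$ and its gradient. Both $\widetilde F$ and $\|\nabla_y\widetilde F\|$ have positive minima on each support that is disjoint from $\mathcal Z$. Sufficiently fine mollifications therefore give
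$$\|\nabla^2\widehat F\|\le4L+1,\qquad|\widehat F-\widetilde F|\le\tfrac12\widetilde F,\qquad\|\nabla_y\widehat F-\nabla_y\widetilde F\|\le\tfrac12\|\nabla_y\widetilde F\|.$$
Thus $\widehat F$ has zero set $\mathcal Z$, and its PL constant is smaller by a factor of at most $6$. Taking $c_2$ small enough for both theorems and using $\widehat F$ in (16) gives $f_\delta$. ∎
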